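# The exact worst-case order of policy iteration for negative power utility with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Howard's policy iteration for power utility with exponent $p<0$, with or without intermediate consumption. The market is any semimartingale model in which an optimal strategy exists and the portfolio constraints are convex and closed, also modulo null investments. We determine the worst-case number of iterations needed to pass from a given initial error to a given accuracy, up to an additive constant depending only on $p$. The convergence is doubly exponential. Its worst-case order is not the order 2 of Newton's method, but an explicit number between 1 and 2 determined by the risk aversion. Examples show that there is no universal rate for $p\in(0,1)$ or for nonconvex constraints.

## 1. Introduction

For the utility function $x^p/p$, dynamic programming reduces optimal investment and consumption to finding one scalar semimartingale, the opportunity process $L$. Nutz [16] showed that, whenever an optimal strategy exists, $L$ is the minimal solution of a Bellman equation. The optimal portfolio then optimizes, state by state, a function of the joint characteristics of $L$ and the asset returns.

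The same function can be formed from the process $\ell$ that records the utility of a suboptimal strategy. Optimizing it produces a new strategy, and repeating this step is Howard's policy iteration [6]. We ask how many steps are needed when nothing is known about the market.

It is not evident that the answer is finite. There is no Markov structure, ellipticity or bound on the coefficients. The control acts on the volatility and on the jumps, and the equation may have a continuum of solutions (Frei, Mocha and Westray [3]).

Our answer has three parts. Let $p<0$, let the constraints be convex and suitably closed, and suppose that an optimal strategy exists. We measure the error of a strategy by $\log(\ell_0/L_0)$ and put $q=p/(p-1)$.

First, an initial error of at most $H\ge1$ is reduced to $\varepsilon\le 1/e$ within
$$
\frac{\log\big(H+\log(1/\varepsilon)\big)}{\log(1/q)}+\log_2\log(1/\varepsilon)+O(1)
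$$
exact iterations, where the $O(1)$ term *depends only on $p$*.

Second, this count is *exact in the worst case*. Consequently, the worst-case error after $n$ steps, starting from error one, lies between two expressions of the form $\mathrm{const}\cdot\exp(-\mathrm{const}\cdot\theta^n)$, where
$$
\frac1{\log\theta}=\frac1{\log 2}+\frac1{\log(1/q)}. \tag{1.1}
$$
For relative risk aversion two, $\theta=\sqrt2$.

Third, neither the convexity nor the sign condition on $p$ can be dropped.

Formula (1.1) comes from rare events. The conditional error can be of size $x$ on an event whose probability is exponentially small in $x$. On that event the iteration may spend $\log x/\log(1/q)$ steps in a linear phase, and only afterwards does it begin to square the error. Balancing the two phases against the probability of the event gives $\theta$.

The link between policy iteration and Newton's method, with the resulting local quadratic convergence, is developed in Puterman and Brumelle [18]; see Maeda and Jacka [12] for diffusions. Convergence in continuous time is studied by Bäuerle and Rieder [1] and by Jacka and Mijatović [8]. Global exponential rates are proved by Kerimkulov, Šiška and Szpruch [11] and, in non-Markovian models, by Possamaï and Tangpi [17]. Quadratic estimates for parabolic equations appear in Gomes et al. [4] and Miao [14]. These continuous-time rates rest on regularity or boundedness assumptions on the model. Closest to our problem, Huh, Kim and Jeong [7] prove global convergence for $p<0$ in a diffusion factor model with compact convex constraints. We have not found the order (1.1) in the literature.

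Section 2 fixes the setting, and Section 3 defines the iteration and states the main theorem. The upper bound is proved in Section 4. Section 5 contains the lower bound and the counterexamples. The Appendix shows that every step of the iteration can be carried out.

## 2. Preliminaries

We use the framework of [16] and the stochastic calculus of Jacod and Shiryaev [9]. Integrals are denoted by $\bullet$, and $E_t$ stands for $E[\,\cdot\,|\mathcal F_t]$. We set
$$
\gamma=1-p,\qquad \beta=1/\gamma,\qquad q=\frac p{p-1},\qquad\text{so that}\qquad \beta+q=1,\quad p\beta+q=0 .
$$

### 2.1. The optimization problem

The horizon $T$ is finite, the filtration satisfies the usual conditions, and $\mathcal F_0$ is trivial. The returns form an $\mathbb R^d$-valued semimartingale $R$ with $R_0=0$.

Let $(b^R,c^R,F^R)$ be its differential characteristics, relative to the cut-off $h(x)=x1_{\{|x|\le1\}}$ and a predictable increasing process $A$ with $dt\ll dA$. We take $A$ large enough to serve for all semimartingales in a given argument. Relations between rates hold $P\otimes A$-a.e. The null investments are
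$$
\mathscr N=\{y:\ y^\top b^R=0,\ c^Ry=0,\ F^R\{x:y^\top x\ne0\}=0\}.
$$

The measure $\mu$ on $[0,T]$ is Lebesgue measure if there is intermediate consumption, and zero otherwise. We write $\dot\mu=d\mu/dA$, and $\mu^\circ$ for $\mu$ plus a unit mass at $T$.

Given a set-valued process $\mathscr C$, a *strategy* is a pair $(\pi,\kappa)$ such that:

- $\pi\in L(R)$ is $\mathscr C$-valued and $\pi^\top\Delta R>-1$;
- $\kappa\ge0$ is optional, $\kappa\bullet\mu_T<\infty$ and $\kappa_T=1$.

Its wealth and consumption, for initial capital one, are
$$
X=\mathcal E(\pi\bullet R)\exp(-\kappa\bullet\mu),\qquad c=\kappa X .
$$
The objective is to maximize $p^{-1}E\int_0^TDc^p\,d\mu^\circ$, where $D>0$ is càdlàg and adapted with $E\int_0^T D\,d\mu^\circ<\infty$. The set of strategies with finite expected utility is $\mathcal A^{fE}$.

The following conditions are in force except in Section 5.3.

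**Assumptions 2.1.**

1. $p<0$.
2. $\mathscr C$ is predictable, closed and convex and contains the origin, and $\mathscr C+\mathscr N$ is closed.
3. There is an optimal strategy $(\hat\pi,\hat\kappa)$. Its wealth and consumption are denoted by $\hat X$ and $\hat c$.

In particular, $\beta,q\in(0,1)$. The sum $\mathscr C+\mathscr N$ is automatically closed if $\mathscr C$ is compact or polyhedral.

### 2.2. Evaluation of a strategy

The *evaluation* of $(\pi,\kappa)\in\mathcal A^{fE}$ is the càdlàg process $\ell$ defined by
$$
\ell_tX_t^p=E_t\int_{[t,T]}Dc^p\,d\mu^\circ . \tag{2.1}
$$
The right-hand side is a strictly positive supermartingale. Hence $\ell$ is a semimartingale with $\ell,\ell_->0$ and $\ell_T=D_T$.

By the martingale optimality principle ([15], Proposition 3.4), the opportunity process $L$ is the evaluation of $(\hat\pi,\hat\kappa)$, and $L\le\ell$ for every evaluation $\ell$. We call
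$$
\delta=\log(\ell/L)\ge0
$$
the *error* of the strategy. Note that $\delta_T=0$. The strategy needs initial capital $\exp(\delta_0/|p|)$ to match the optimal utility from capital one.

### 2.3. Drift rates

Let $V$ be a semimartingale with $V,V_->0$. Its stochastic logarithm $U=V_-^{-1}\bullet V$ has jumps above $-1$, so the drift rate
$$
\mathsf r(V):=b^U+\int(u-h(u))\,F^U(du)\in(-\infty,\infty]
$$
is well defined. We use $h$ for the cut-off in every dimension.

**Lemma 2.2.** *Let $V,V'$ be as above.*

(i) *$V$ is a supermartingale if and only if $\mathsf r(V)\le0$, and a local martingale if and only if $\mathsf r(V)=0$.*

(ii) *Suppose $k:=-\mathsf r(V)\ge0$. Then $k$ is $A$-integrable, and $B=\mathcal E(-k\bullet A)$ is predictable, decreasing and strictly positive. Moreover, $\mathsf r(V'/B)=(B_-/B)(\mathsf r(V')+k)$. In particular, $V/B$ is a local martingale.*

*Proof.* For (i), see Karatzas and Kardaras [10], Appendix 3. In (ii), $B$ is the predictable factor in the multiplicative decomposition of the supermartingale $V$ ([9], II.8.21). The formula follows from $d(V'/B)=B^{-1}(dV'+V'_-k\,dA)$. ∎

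**Lemma 2.3.** *Let $V^i,v^i\ge0$ be such that $V^i+v^i\bullet\mu$ is a supermartingale for $i=1,2$. Then $(V^1)^\beta(V^2)^q+\big((v^1)^\beta(v^2)^q\big)\bullet\mu$ is a supermartingale.*

*Proof.* For $s<t$, equip $(s,t]$ with $\mu$ plus a unit mass at $t$. Apply Hölder's inequality, conditionally on $\mathcal F_s$, to the product of this measure with $P$. ∎

## 3. The iteration and its order

Let $\ell$ be the evaluation of $(\pi,\kappa)\in\mathcal A^{fE}$, and let $\Lambda=\ell_-^{-1}\bullet\ell$. From the joint characteristics of $(R,\Lambda)$ we take the drift $b^\Lambda$, the covariance $c^{R\Lambda}$ and the jump measure $F(dx,dz)$, which is carried by $\{z>-1\}$. With the convention $u^p=\infty$ for $u\le0$, define
$$
\begin{aligned}
\Phi^\ell(y)={}&b^\Lambda+py^\top(b^R+c^{R\Lambda})+\tfrac{p(p-1)}2\,y^\top c^Ry\\
&+\int\big\{(1+z)(1+y^\top x)^p-1-h(z)-py^\top h(x)\big\}\,F(dx,dz).
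\end{aligned}
$$
Locally uniformly in $y$, the integrand is $O(|x|^2+z^2)$ near the origin and bounded below elsewhere. Thus $\Phi^\ell:\mathbb R^d\to(-\infty,\infty]$ is convex and, by Fatou's lemma, lower semicontinuous. It is invariant under translations by $\mathscr N$.

By Itô's formula, $\Phi^\ell(\pi')=\mathsf r(\ell\,\mathcal E(\pi'\bullet R)^p)$ for every strategy $(\pi',\kappa')$. Since $\ell X^p+(Dc^p)\bullet\mu$ is a martingale,
$$
\Phi^\ell(\pi)+(D\kappa^p/\ell-p\kappa)\,\dot\mu=0. \tag{3.1}
$$
In particular, $\Phi^\ell(\pi)\le0$. The iteration minimizes the left-hand side of (3.1) over both controls while keeping $\ell$ fixed.

**Definition 3.1.** An *improvement* of $(\pi,\kappa)$ is a strategy $(\check\pi,\check\kappa)$ such that
$$
\Phi^\ell(\check\pi)=\min_{\mathscr C}\Phi^\ell,\qquad \check\kappa=(D/\ell)^\beta .
$$

If $\ell$ is special with drift rate $a^\ell$, then $\ell_-\Phi^\ell=a^\ell+pg^\ell$ on the domain of the function $g^\ell$ in the Bellman equation of [16]. We use $\Phi^\ell$ so as not to assume that evaluations are special. In this language, Theorem 3.2 of [16] states that $(\hat\pi,\hat\kappa)$, with $\hat\kappa$ modified on a null set, is an improvement of itself.

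**Proposition 3.2.** *Every strategy in $\mathcal A^{fE}$ has an improvement. It is unique modulo $\mathscr N$ and belongs to $\mathcal A^{fE}$.*

Existence and uniqueness are proved in the Appendix, and the last claim in Proposition 4.3.

An initial strategy in $\mathcal A^{fE}$ therefore generates a sequence $(\pi^n,\kappa^n)_{n\ge0}$ of successive improvements, with evaluations $\ell^n$ and errors $\delta^n$. For fixed $p$, let $N(H,\varepsilon)$ be the smallest $n$ such that $\delta^n_0\le\varepsilon$ holds in every model satisfying Assumptions 2.1 and for every initial strategy with $\delta^0_0\le H$.

**Theorem 3.3.** *Let $p<0$, and let $\theta\in(1,2)$ be given by (1.1). There is a constant $C$, depending only on $p$, with the following properties.*

(i) *For all $H\ge1$ and $0<\varepsilon\le1/e$,*
$$
\left|N(H,\varepsilon)-\frac{\log\big(H+\log(1/\varepsilon)\big)}{\log(1/q)}-\log_2\log(1/\varepsilon)\right|\le C .
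$$

(ii) *Under Assumptions 2.1, for every initial strategy in $\mathcal A^{fE}$,*
$$
\delta_0^{n_0+n}\le\exp(1-\theta^n/C)\quad\text{for all }n\ge0,\qquad\text{where } n_0=\left\lceil\frac{\log^+\delta_0^0}{\log(1/q)}\right\rceil .
$$

(iii) *There are an unconstrained model with one risky asset, satisfying Assumptions 2.1, and an initial strategy with $\delta^0_0=1$, such that $\delta_0^n\ge\exp(-C\theta^n)$ for all $n\ge0$.*

## 4. The upper bound

The plan is to associate a deflator with each improvement and to derive two estimates from it. One is linear and holds everywhere. The other is quadratic and holds until the error becomes large. We then combine them on a shrinking family of level sets of the initial error.

### 4.1. The deflator of an improvement

Fix $(\pi,\kappa)\in\mathcal A^{fE}$ with wealth $X$, evaluation $\ell$ and error $\delta$. Fix also an improvement $(\check\pi,\check\kappa)$, with wealth $\check X$ and consumption $\check c$.

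The minimum of $u\mapsto Du^p/\ell-pu$ is $\gamma\check\kappa$. Hence (3.1) gives
$$
k:=-\Phi^\ell(\check\pi)-\gamma\check\kappa\dot\mu\ge0 .
$$
Since $-k=\mathsf r(\ell\check X^pe^{\check\kappa\bullet\mu})$, Lemma 2.2 allows us to define
$$
B=\mathcal E(-k\bullet A),\qquad Y=\ell\check X^{p-1}/B,\qquad Z=Y\check X .
$$
The decreasing process $B$ accumulates the residual of $\ell$ in the Bellman equation. From the definitions,
$$
\ell\check X^p=BZ,\qquad D\check c^{\,p}=BZ\check\kappa,\qquad \ell^\beta Y^q=B^\beta Z,\qquad D^\beta Y^q=B^\beta Z\check\kappa . \tag{4.1}
$$

The next lemma adapts the deflator argument of [16], Section 5.2, which treats exact solutions, where $B=1$.

**Lemma 4.1.** *For every strategy $(\pi',\kappa')$, with wealth $X'$ and consumption $c'$, the process $YX'+(Yc')\bullet\mu$ is a supermartingale. Moreover, $Z+(Z\check\kappa)\bullet\mu$ is a local martingale.*

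*Proof.* Let $\xi=\pi'-\check\pi$. We have $1+(\check\pi+\xi/2)^\top x\ge(1+\check\pi^\top x)/2$ $F$-a.e., so $\Phi^\ell(\check\pi+\xi/2)<\infty$. By convexity, the difference quotients of the integrand of $\Phi^\ell$ at $\check\pi$ in the direction $\xi$ decrease as the step tends to zero. Monotone convergence shows that the directional derivative of $\Phi^\ell$ is $pG$, where
$$
G=\xi^\top\big(b^R+c^{R\Lambda}+(p-1)c^R\check\pi\big)+\int\big\{(1+z)(1+\check\pi^\top x)^{p-1}\xi^\top x-\xi^\top h(x)\big\}\,dF .
$$
Because $\mathscr C$ is convex and $\check\pi$ is a minimizer, $0\le pG<\infty$. Thus $G$ is finite and $G\le0$.

Put $\bar\pi=(p-1)\check\pi+\pi'$. Itô's formula (cf. [16], Lemma C.1) shows that $\mathsf r\big(\ell\,\mathcal E(\check\pi\bullet R)^{p-1}\mathcal E(\pi'\bullet R)\big)$ equals
$$
\begin{aligned}
&b^\Lambda+\bar\pi^\top(b^R+c^{R\Lambda})+(p-1)\big(\tfrac{p-2}2\check\pi+\pi'\big)^\top c^R\check\pi\\
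&\quad+\int\big\{(1+z)(1+\check\pi^\top x)^{p-1}(1+\pi'^\top x)-1-h(z)-\bar\pi^\top h(x)\big\}\,dF ,
\end{aligned}
$$
which is $\Phi^\ell(\check\pi)+G$. The consumption factor in $\check X^{p-1}$ adds $\gamma\check\kappa\dot\mu$ to the rate. By Lemma 2.2, the process $M=Y\mathcal E(\pi'\bullet R)$ therefore has rate $(B_-/B)G$. It is a supermartingale, and a local martingale if $\pi'=\check\pi$. Both claims now follow from
$$
0\le YX'+(Yc')\bullet\mu=M_0+e^{-\kappa'\bullet\mu}\bullet M. \qquad\text{∎}
$$

For the optimal strategy, viewed as its own improvement, (3.1) gives $k=0$. So the lemma applies in particular to $\hat Y=L\hat X^{p-1}$.

**Lemma 4.2.** *Let $\sigma=e^{-\beta\delta}$ and $S=\sigma B^\beta Z$. Then*
$$
S+(B^\beta Z\check\kappa)\bullet\mu\qquad\text{and}\qquad e^{\beta\delta}L\hat X^p
$$
*are supermartingales.*

*Proof.* By (4.1) and $p\beta+q=0$,
$$
S=(L\hat X^p)^\beta(Y\hat X)^q,\qquad B^\beta Z\check\kappa=(D\hat c^{\,p})^\beta(Y\hat c)^q,\qquad e^{\beta\delta}L\hat X^p=(\ell X^p)^\beta(\hat YX)^q .
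$$
Apply Lemma 2.3, using (2.1) and Lemma 4.1. ∎

The first assertion is a dynamic form of the usual Hölder bound for power utility; see, for example, Guasoni and Robertson [5], Lemma 5.

### 4.2. Two estimates for one step

**Proposition 4.3.** *The improvement belongs to $\mathcal A^{fE}$. Its evaluation $\check\ell$ and its error $\check\delta$ satisfy $\check\ell\le\sigma\ell$, that is, $\check\delta\le q\delta$.*

*Proof.* The process $B$ is decreasing, and $\sigma_T=\check\kappa_T=1$. Hence (4.1) and Lemma 4.2 give
$$
E_t\int_{[t,T]}D\check c^{\,p}\,d\mu^\circ\le B_t^q\,E_t\int_{[t,T]}B^\beta Z\check\kappa\,d\mu^\circ\le B_t^qS_t=\sigma_t\ell_t\check X_t^p. \qquad\text{∎}
$$

The following is the main estimate. Its remainder involves the optimal wealth $\hat X$ in place of $\check X$, which will let us control it uniformly along the iteration.

**Proposition 4.4.** *Let $0<\epsilon\le1$ and $t<T$. Let $\tau$ be a stopping time with values in $[t,T]$ such that $\delta\le\epsilon$ on $[t,\tau)$. Then, on $\{\tau>t\}$,*
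$$
\check\delta_t\le3\epsilon^2+3\gamma\,\Pi^\beta,\qquad\text{where}\quad \Pi=\frac{E_t[\ell_\tau\hat X_\tau^p1_{\{\tau<T\}}]}{\ell_t\hat X_t^p}.
$$

*Proof.* Put
$$
\sigma_*=e^{-\beta\epsilon},\qquad \alpha=\frac1{1-q\sigma_*}\in(1,\gamma),\qquad \psi(u)=1-\alpha(1-u),
$$
and consider
$$
W=\psi(\sigma)BZ=\alpha B^qS-(\alpha-1)BZ .
$$

*Step 1: a supermartingale up to $\tau$.* Since $B$ is predictable and of finite variation, integration by parts yields
$$
\begin{aligned}
dW+BZ\check\kappa\,d\mu={}&\alpha B^q\,(dS+B^\beta Z\check\kappa\,d\mu)-(\alpha-1)B\,(dZ+Z\check\kappa\,d\mu)\\
&+Z_-\big\{\alpha\sigma_-B_-^\beta\,d(B^q)-(\alpha-1)\,dB\big\}.
\end{aligned}
$$
By Lemmas 4.1 and 4.2, the first line defines a local supermartingale.

Concavity of $u\mapsto u^q$ gives $B_-^\beta\,d(B^q)\le q\,dB$, also at the jumps of $B$. On $(t,\tau]$ we have $\alpha q\sigma_-\ge\alpha q\sigma_*=\alpha-1$. As $dB\le0$, the measure in braces is nonpositive there.

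Thus $W+(BZ\check\kappa)\bullet\mu$, started at $t$ and stopped at $\tau$, is a local supermartingale. On $[t,\tau)$ we have $\psi(\sigma)\ge\psi(\sigma_*)=\alpha\beta\sigma_*>0$. In addition, $|W|\le\gamma Z$ everywhere. The stopped process is therefore bounded below by the integrable variable $-\gamma Z_\tau$, and Fatou's lemma gives
$$
W_t\ge E_t\Big[W_\tau+\int_t^\tau BZ\check\kappa\,d\mu\Big].
$$

*Step 2: comparison.* By (2.1) and (4.1), the process $\check\ell\check X^p$ satisfies the same relation with equality. Proposition 4.3 shows that
$$
\check\ell\check X^p-W\le(\sigma-\psi(\sigma))BZ=(\alpha-1)(1-\sigma)BZ ,
$$
and the right-hand side vanishes at $T$. Subtracting and dividing by $B_tZ_t$, we obtain
$$
\frac{\check\ell_t}{\ell_t}\le\psi(\sigma_t)+\gamma\,\frac{E_t[B_\tau Z_\tau1_{\{\tau<T\}}]}{B_tZ_t}. \tag{4.2}
$$

*Step 3: the two terms.* By (4.1),
$$
B_\tau Z_\tau\le B_t^qB_\tau^\beta Z_\tau=B_t^q(\ell_\tau\hat X_\tau^p)^\beta(Y_\tau\hat X_\tau)^q .
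$$
Since $Y\hat X$ is a supermartingale, Hölder's inequality bounds the last fraction in (4.2) by $\Pi^\beta$.

On $\{\tau>t\}$ we have $1-\sigma_t\le1-\sigma_*\le\beta\epsilon$. Moreover, $\gamma-\alpha=\gamma\alpha q(1-\sigma_*)\le\gamma\epsilon$. Bernoulli's inequality now gives
$$
\psi(\sigma_t)-\sigma_t^\gamma\le(\gamma-\alpha)(1-\sigma_t)\le\epsilon^2 .
$$
Multiplying (4.2) by $\ell_t/L_t=\sigma_t^{-\gamma}\le e$, we find $\check\ell_t/L_t\le1+3\epsilon^2+3\gamma\Pi^\beta$. It remains to take logarithms. ∎

### 4.3. Shrinking level sets

We return to the sequence $(\delta^n)$. Inequalities between processes hold up to evanescence. By Proposition 4.3, the sequence is decreasing and
$$
\delta^n\le q^n\delta^0. \tag{4.3}
$$

**Lemma 4.5.** *Let $0<a'<a$ and $0<\epsilon\le1$, and let $n$ satisfy $q^n\le\beta$ and $q^na\le1$. If $\delta^n\le\epsilon$ on $\{\delta^0<a\}$, then*
$$
\delta^{n+1}\le3\epsilon^2+9\gamma\,e^{-\beta^2(a-a')}\qquad\text{on }\{\delta^0<a'\}.
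$$

*Proof.* Fix $t<T$ and let $\tau=\inf\{s\ge t:\delta^0_s\ge a\}\wedge T$. By right continuity, $\tau>t$ on $\{\delta_t^0<a'\}$, and $\delta^0_\tau\ge a$ on $\{\tau<T\}$. On the latter set, (4.3) gives
$$
\delta^n_\tau\le\beta\delta_\tau^0-(\beta-q^n)a\le\beta\delta_\tau^0+1-\beta a .
$$
Lemma 4.2, applied to the initial strategy, then yields
$$
E_t[\ell^n_\tau\hat X_\tau^p1_{\{\tau<T\}}]\le e^{1-\beta a}\,e^{\beta\delta_t^0}L_t\hat X_t^p .
$$
Since $L\le\ell^n$, Proposition 4.4 applies to $\ell^n$ with $\Pi\le e^{1-\beta(a-a')}$ on $\{\delta^0_t<a'\}$. This proves the claim almost surely for each fixed $t<T$, and it is trivial at $T$. It extends to all $t$ simultaneously because the processes are right-continuous and the inequality $\delta^0<a'$ is strict. ∎

**Proposition 4.6.** *If the integers $m,j\ge0$ satisfy $q^m(\delta_0^0+7\gamma^32^j)\le1/17$, then*
$$
\delta_0^{m+j}\le\tfrac16\exp(-2^j).
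$$

*Proof.* For $0\le i\le j$, put
$$
a_i=\delta_0^0+7\gamma^3(2^j+1-2^i),\qquad \epsilon_i=\tfrac16\exp(-2^i).
$$
We show by induction that $\delta^{m+i}\le\epsilon_i$ on $\{\delta^0<a_i\}$. For $i=0$ this follows from (4.3), since $q^ma_0\le1/17<\epsilon_0$.

For the induction step, the hypothesis implies $q^{m+i}\le\beta$ and $q^{m+i}a_i\le1$. Moreover,
$$
\beta^2(a_i-a_{i+1})=7\gamma2^i\ge2^{i+1}+5\gamma\ge2^{i+1}+\log(108\gamma).
$$
Hence each of the two terms in Lemma 4.5 is at most $\frac1{12}\exp(-2^{i+1})$, and their sum is at most $\epsilon_{i+1}$.

Finally, $\delta_0^0<a_j$, so the bound for $i=j$ applies at time zero. ∎

*Proof of the upper bounds in Theorem 3.3.* Let $\eta=\log(1/\varepsilon)\ge1$. If $\delta^0_0\le H$, Proposition 4.6 applies with
$$
j=\lceil\log_2\eta\rceil,\qquad m=\left\lceil\frac{\log(238\gamma^3(H+\eta))}{\log(1/q)}\right\rceil .
$$
This gives the upper bound in (i).

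In particular, $N(1,e^{-\eta})\le\log\eta/\log\theta+C'$ for a constant $C'$ depending only on $p$. By (4.3), $\delta_0^{n_0}\le1$. Restart the iteration at $n_0$ and take $\eta=\theta^{n-C'}$. If $\eta\ge1$, then $\delta_0^{n_0+n}\le e^{-\eta}$. Otherwise $\delta_0^{n_0+n}\le1\le e^{1-\eta}$. This proves (ii). ∎

**Remark 4.7.** (i) An order below 2 can occur only if the initial error process is unbounded. Indeed, suppose that $\delta^0\le a$ and $q^ma\le1/9$. Proposition 4.4 with $\tau=T$ gives $\delta^{m+j}\le\frac13\exp(-2^j)$ for all $j$, uniformly in $(\omega,t)$.

(ii) The error can be bounded without knowing $L$. Rearranging $\delta^{n+1}\le q\delta^n$ gives $\delta^{n+1}\le|p|\log(\ell^n/\ell^{n+1})$.

(iii) The bounds carry over to the consumption $c^n$ of the $n$th strategy. Let $\chi(u)=u^p-1-p(u-1)$, which is convex and strictly positive except at $u=1$. Lemma 4.1 for $\hat Y=D\hat c^{\,p-1}$ yields
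$$
E\int D\hat c^{\,p}\,\chi(c^n/\hat c)\,d\mu^\circ\le L_0\big(e^{\delta_0^n}-1\big).
$$
The right-hand side is summable in $n$, so $c^n\to\hat c$ $P\otimes\mu^\circ$-a.e.

## 5. The lower bound and counterexamples

In this section, $d=1$, $D=1$ and $\mu=0$.

### 5.1. A stopped fair game

Let $\mathscr C=\mathbb R$ and $s\in(0,1)$, and fix dates $0<t_0<t_1<\cdots<T$. A game is played at $t_1,t_2,\dots$ until it ends. In each round:

- with probability $1-s$, the return is $s$ and the game continues;
- with probability $s$, the return is $s-1$ and the game ends.

Between the rounds, $R$ is constant. The parameters of the game and of the initial strategy may be random, in which case they are revealed at $t_0$. The filtration is generated by this information and by $R$.

The process $R$ is a martingale whose expected total variation is at most 2. All wealth processes are therefore supermartingales. By Jensen's inequality, $\hat\pi=0$ is optimal and $L=1$, for either sign of $p$.

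A position in one round produces wealth factors $f_+$ if the game continues and $f_-$ if it ends, where $(1-s)f_++sf_-=1$. We parametrize the position by $u=f_+/f_-\in(0,\infty)$, so that $f_-=1/(s+(1-s)u)$.

Suppose that the same $u$ is used in all rounds, with $u\ge1$ if $p<0$. Summing a geometric series shows that, from $t_0$ until the game ends, the evaluation equals
$$
v_s(u)=\frac{sf_-^p}{1-(1-s)f_+^p}=\frac{s}{(s+(1-s)u)^p-(1-s)u^p}.
$$
Afterwards it equals 1. At time zero it equals $E[v_s(u)]$.

Write $\lambda=v_s(u)$. At the date of a round,
$$
1+\Phi^\ell(y)\Delta A=\lambda^{-1}\big((1-s)\lambda f_+^p+sf_-^p\big),
$$
where $f_\pm$ now correspond to the position $y$. The optimum is characterized by $\lambda f_+^{p-1}=f_-^{p-1}$. Hence the improvement uses $u=\lambda^\beta$ in every round, and the iteration reduces to the scalar recursion
$$
\lambda_{n+1}=v_s(\lambda_n^\beta),\qquad \ell_0^n=E[\lambda_n]. \tag{5.1}
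$$

### 5.2. Proof of the lower bounds in Theorem 3.3

Take $s=1/2$, and for $u\ge1$ let
$$
w(u)=\frac1{v_{1/2}(u)}=2\Big(\frac{1+u}2\Big)^p-u^p .
$$
Direct calculation gives $w(1)=1$, $w'(1)=0$ and $w''(1)=-p(p-1)/2<0$. Moreover, $w'<0$ on $(1,\infty)$ and $0<w(u)\le2^\gamma u^p$. In particular, $v_{1/2}$ is an increasing bijection of $[1,\infty)$, so we may prescribe $\lambda_0\ge1$ freely.

For $x_n=\log\lambda_n$, the recursion (5.1) becomes $x_{n+1}=f(x_n)$ with $f(x)=-\log w(e^{\beta x})$. The properties of $w$ show that, for some $\rho=\rho(p)\in(0,1)$,
$$
f(x)\ge qx-\gamma\log2\qquad\text{and}\qquad f(x)\ge\rho\,(x\wedge1)^2,\qquad x\ge0 .
$$
The first inequality gives $x_m\ge q^mx_0-\gamma^2\log2$. Put $K=1+\gamma^2\log2$. Then $x_0\ge Kq^{-m}$ implies $x_m\ge1$, and the second inequality yields
$$
x_0\ge Kq^{-m}\quad\Longrightarrow\quad x_{m+j}\ge\rho^{2^j-1}\quad\text{for all }j\ge0. \tag{5.2}
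$$

Given $H\ge1$, choose $x_0=H-\log2+\zeta$, where $\zeta$ is exponentially distributed with rate 2. Then $\delta_0^0=\log E[e^{x_0}]=H$ and $x_0\ge H/4+\zeta$.

Let $\eta=\log(1/\varepsilon)\ge1$. Let $m$ and $j$ be the largest integers with
$$
Kq^{-m}\le(H+\eta)/4,\qquad \rho^{2^j-1}\ge e^{-\eta/4}.
$$
Then $j\ge0$, and for a constant $C$ depending only on $p$,
$$
m+j\ge\frac{\log(H+\eta)}{\log(1/q)}+\log_2\eta-C. \tag{5.3}
$$
If $m<0$, then $H+\eta<4K$, and the right-hand side of (5.3) is negative once $C$ is large enough. If $m\ge0$, Jensen's inequality and (5.2) give
$$
\delta_0^{m+j}\ge E[x_{m+j}]\ge P[\zeta\ge\eta/4]\,e^{-\eta/4}=e^{-3\eta/4}>\varepsilon .
$$
In either case, $\delta^n_0>\varepsilon$ for every $n\ge0$ not exceeding the right-hand side of (5.3). This completes the proof of (i).

The model and the initial strategy do not depend on $\varepsilon$. For $H=1$, the right-hand side of (5.3) is at least $\log\eta/\log\theta-C$. Taking $\eta=\theta^{n+C}$ gives (iii). ∎

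**Remark 5.1.** The lower bounds persist if the iteration is required to start from $\pi^0=0$. Let $X^0$ be the wealth process of the initial strategy above. Pass to the probability with density $(X_T^0)^p/\ell_0^0$, and take $1/X^0$ as the price of the risky asset. The wealth processes of the new model are the ratios $X/X^0$, and their evaluations are $\ell/\ell^0$. By Bayes' formula, the one-round objectives are unchanged. Hence the errors are the same as before, while the initial wealth process is now constant.

### 5.3. The role of the assumptions

For $p\in(0,1)$, the improvement step maximizes $\Phi^\ell$ over the positions with positive wealth. In the game of Section 5.1, it is again given by (5.1).

**Example 5.2 (no rate for $0<p<1$).** Let $(r_n)$ be any sequence decreasing to zero with $r_0\le1/2$. We construct a model and an initial strategy with $L_0=1$ and $L_0-\ell_0^n\ge r_n$ for all $n$.

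As $s\downarrow0$, locally uniformly in $\lambda>0$,
$$
v_s(\lambda^\beta)\longrightarrow\frac{\lambda}{p+(1-p)\lambda^\beta}\le\frac\lambda p .
$$
Given an integer $i\ge0$, start from $u_i=(p^{i+1}/4)^\beta$. The limiting recursion satisfies $\lambda_0,\dots,\lambda_i\le1/4$. Hence there is $s_i>0$ for which (5.1) satisfies $\lambda_0,\dots,\lambda_i\le1/2$.

At time $t_0$, reveal a finite random index $I$ with $P[I\ge n]\ge2r_n$ for all $n$, and use the parameters $(s_I,u_I)$. Since $\lambda_n\le1$ always, $L_0-\ell_0^n\ge P[I\ge n]/2\ge r_n$.

**Example 5.3 (no convergence without convexity).** Let $p<0$, $T=1$ and $\mathscr C=\{0,1\}$, and fix $b\in(1/2,\gamma/2)$. Let $W$ be a Brownian motion, and let $\tau$ be the first time at which $W_u+(b-\frac12)u$ reaches 1. This time is integrable. In the Brownian filtration run on the clock $t/(1-t)$, set
$$
\varsigma_t=\frac t{1-t}\wedge\tau,\qquad M_t=W_{\varsigma_t},\qquad R=M+b\,\varsigma .
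$$
Then $\mathcal E(R)_1=e$.

Put $r=2b-1>0$. For any $\mathscr C$-valued $\pi$ with wealth $X$,
$$
(X/\mathcal E(R))^r=\mathcal E\big(-r(1-\pi)\bullet M\big)
$$
is a supermartingale. Jensen's inequality gives $E[X_1^p]\ge e^p$. Thus $\hat\pi=1$ is optimal, $L_0=e^p$, and all of Assumptions 2.1 hold except convexity.

The strategy $\pi^0=0$ has evaluation $\ell=1$. We have $\Phi^\ell(0)=0$, whereas
$$
\Phi^\ell(1)\,dA=p(b-\gamma/2)\,d\varsigma,\qquad p(b-\gamma/2)>0 .
$$
So $\pi^0$ is its own unique improvement modulo $\mathscr N$, and $\delta_0^n=|p|$ for all $n$.

The example also shows that convexity cannot be removed from the verification theorem [16], Theorem 5.15. The process $\ell=1$ solves the Bellman equation and $\ell\check X^p$ is a martingale, yet $\ell\ne L$.

## Appendix: Existence of the improvement

We prove the existence and uniqueness claims in Proposition 3.2. Related results on local optimizers are due to Karatzas and Kardaras [10] for logarithmic utility and to Černý and Ruf [2] for general local utility functions. Here the optimal strategy takes the place of a no-arbitrage assumption.

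Let $\ell$ be the evaluation of $(\pi,\kappa)\in\mathcal A^{fE}$.

**Lemma A.1.** *There is a predictable $\mathscr C$-valued process $\check\pi$ that minimizes $\Phi^\ell$ over $\mathscr C$, $P\otimes A$-a.e. It is unique modulo $\mathscr N$.*

*Proof.* We argue for fixed $(\omega,t)$ outside a null set.

Suppose that $\Phi^\ell$ or $\Phi^L$ is finite and constant on a segment with direction $\xi$. Strict convexity of $u^2$ and $u^p$ forces $c^R\xi=0$ and $\xi^\top x=0$ $F^R$-a.e. The cross-covariance term then vanishes as well, and constancy gives $\xi^\top b^R=0$. Thus $\xi\in\mathscr N$. This proves uniqueness.

The set
$$
\{y\in\mathscr C+\mathscr N:\ \Phi^\ell(y)\le\Phi^\ell(\pi)\}
$$
is closed, convex and invariant under $\mathscr N$. If its intersection with $\mathscr N^\perp$ is bounded, the minimum is attained by lower semicontinuity.

Otherwise, the set contains a half-line $\{\pi+r\xi:r\ge0\}$ with $0\ne\xi\in\mathscr N^\perp$. Then $\xi$ is a recession direction of $\mathscr C+\mathscr N$, and $\xi^\top x\ge0$ $F^R$-a.e. By monotone convergence of the difference quotients,
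$$
0\ge\lim_{r\to\infty}\frac{\Phi^\ell(\pi+r\xi)-\Phi^\ell(\pi)}r=
\begin{cases}
p\,\xi^\top b^R-p\int\xi^\top h(x)\,F^R(dx)&\text{if }c^R\xi=0,\\
\infty&\text{otherwise.}
\end{cases}
$$
The right-hand side involves neither $\ell$ nor $\pi$, and the same calculation applies to $\Phi^L$ at $\hat\pi$. By convexity, $\Phi^L(\hat\pi+r\xi)\le\Phi^L(\hat\pi)$ for all $r\ge0$. Since $\hat\pi$ minimizes $\Phi^L$ over $\mathscr C+\mathscr N$, equality holds. Hence $\xi\in\mathscr N$, a contradiction.

Finally, $\Phi^\ell$ and the graph of $\mathscr C$ are measurable for the product of the predictable and Borel $\sigma$-fields. The projection and measurable selection theorems give a minimizer that is measurable for the $P\otimes A$-completion of the predictable $\sigma$-field. Replacing it by $\pi$ on a suitable predictable null set gives $\check\pi$. ∎

**Lemma A.2.** *The process $\check\pi$ is $R$-integrable.*

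*Proof.* We use a Hellinger-type estimate, in the spirit of [9], Chapter IV. Let
$$
\Gamma_n=\{|\check\pi|\le n\},\qquad \pi^{(n)}=\check\pi1_{\Gamma_n}+\pi1_{\Gamma_n^c},\qquad X^{(n)}=\mathcal E(\pi^{(n)}\bullet R).
$$
Since $\Phi^\ell(\pi^{(n)})\le\Phi^\ell(\pi)\le0$, we have $X^{(n)}>0$, and $\ell\,(X^{(n)})^p$ is a supermartingale. Thus $E[D_T(X_T^{(n)})^p]\le\ell_0$, and the variables $1/X_T^{(n)}$ are bounded in probability.

By Lemma 4.1 for the optimal strategy, $V^n=\hat YX^{(n)}/\hat Y_0$ is a supermartingale. Let $U^n$ be its stochastic logarithm. Itô's formula gives
$$
\varrho^n:=-\mathsf r\big(\sqrt{V^n}\big)=\tfrac12|\mathsf r(V^n)|+\tfrac18c^{U^n}+\tfrac12\int(\sqrt{1+u}-1)^2\,F^{U^n}(du).
$$
Lemma 2.2(ii) and the inequality $\mathcal E(-\varrho^n\bullet A)\le\exp(-\varrho^n\bullet A)$ imply
$$
E\big[\sqrt{V_T^n}\,\exp(\varrho^n\bullet A_T)\big]\le1 .
$$
It follows that the variables $\varrho^n\bullet A_T$ are bounded in probability.

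By Yor's formula, $J^m:=1_{\Gamma_m}\bullet U^n$ does not depend on $n\ge m$. Hence there is a predictable process $\varrho$ that equals $\varrho^m$ on $\Gamma_m$ for every $m$. By monotone convergence, $\varrho\bullet A_T<\infty$ a.s.

For $n\ge m$, split $J^n-J^m$ into three parts:

1. its drift;
2. its continuous martingale part together with the compensated jumps of size at most one;
3. the compensated larger jumps.

We have $u^2\wedge|u|\le6(\sqrt{1+u}-1)^2$ for $u>-1$. Therefore the variation of the first part, the predictable quadratic variation of the second, and the compensator of the variation of the third are all bounded by a fixed multiple of $(\varrho1_{\Gamma_m^c})\bullet A_T$. This tends to zero a.s. By Lenglart's inequality, $(J^m)$ is Cauchy in the semimartingale topology.

Let $\Theta$ be the stochastic logarithm of $1/\hat Y$. Another application of Yor's formula gives
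$$
(\check\pi1_{\Gamma_m})\bullet R=J^m+1_{\Gamma_m}\bullet\Theta+[J^m,\Theta],
$$
so these integrals converge in the same topology. The space of stochastic integrals of $R$ is closed in this topology (Mémin [13]). Thus the limit is $\vartheta\bullet R$ for some $\vartheta\in L(R)$.

For every $m$ we then have $((\vartheta-\check\pi)1_{\Gamma_m})\bullet R=0$, so $\vartheta-\check\pi\in\mathscr N$ a.e. Predictable $\mathscr N$-valued processes are $R$-integrable, and hence $\check\pi\in L(R)$. ∎

Finiteness of $\Phi^\ell(\check\pi)$ implies $\check\pi^\top\Delta R>-1$. The process $\check\kappa=(D/\ell)^\beta$ is càdlàg with $\check\kappa_T=1$. Therefore $(\check\pi,\check\kappa)$ is a strategy, and Proposition 4.3 completes the proof of Proposition 3.2.
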